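# No Finite Set of Smooth Special Functions Gives a Closed-Form Solution for Optimal Coordination of Connected and Automated Vehicles with a Speed-Dependent Safe Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Earlier work on decentralized coordination of connected and automated vehicles (CAVs) solved each vehicle's minimum-energy problem in closed form under speed and acceleration limits. When a speed-dependent rear-end safety constraint is added, the arcs remain explicit, but their junction times are left to a system of equations. In this paper, we prove that this system has no closed-form solution in general. We admit any finite formula built from algebraic functions, derivatives, solutions of linear differential systems, and *arbitrary* smooth functions of at most $r$ variables. Consider $N$ vehicles that plan in sequence behind a constant-speed leader, in a control zone long enough to hold them. On a nonempty open set of data, the optimal control of the last vehicle has such a formula if and only if $r\ge N+1$. Hence no finite set of smooth special functions suffices for all $N$. For one vehicle with inactive speed and acceleration limits, behind a leader whose acceleration is affine in time, we determine the least $r$ for almost all data. It is $0$ if there is no safety-constrained arc, and $2$, $3$ or $4$ otherwise.

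## I. INTRODUCTION

Connectivity and automation allow vehicles to cross intersections and merging roadways on an agreed schedule. In a widely used two-level framework, the upper level assigns each CAV an exit time from a control zone. At the lower level, each CAV minimizes the $L^2$-norm of its acceleration, given the trajectory of the vehicle ahead [2]. The lower-level problem has to be solved on board, and much of the research on it has aimed at an explicit solution.

Without the rear-end constraint, this aim has been reached. Malikopoulos et al. [2] treated speed and acceleration limits by joining constrained and unconstrained arcs. Mahbub and Malikopoulos [3] gave conditions that identify the active limits. Tzortzoglou et al. [4] recently reduced every junction time to at most a quadratic equation.

Malikopoulos and Zhao [1] set out to obtain a complete closed-form solution that also respects a safe distance growing with speed. They described the arcs and the conditions that determine the junction times. Zhang and Cassandras [5], Xiao and Cassandras [6], and Malikopoulos et al. [7] developed this approach further. In these works the junction times are in general defined implicitly, which leaves open whether a better derivation, or a suitable special function, would make them explicit.

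In this paper, we show that neither can. Call the *order* of a function the least $r$ for which it has a finite formula whose special functions have at most $r$ variables (Definition 1). Elementary and Liouvillian functions have order $0$, and formulas that also use the Lambert $W$ function have order at most $1$. We prove the following.

1. If the control zone can hold $N$ following vehicles, the optimal control of the $N$th has order exactly $N+1$ on a nonempty open set of data. This remains true if the solutions of all its predecessors are supplied (Theorem 2).
2. For the leader profiles simulated in [1], and inactive speed and acceleration limits, the order is determined almost everywhere by the arc sequence and the terminal condition. It is at least $2$ when a safety-constrained arc is present (Theorem 3).

Both results rest on a general lower bound for the order of a root of $P(z,e^z)=0$, where $P$ is a polynomial (Theorem 1).

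The closest mathematical work is of two kinds. The first excludes a fixed class of formulas. Liouville showed that Kepler's equation has no elementary solution (see [8]), Rosenlicht [9] treated Liouvillian solutions, and Bronstein et al. [10] applied his theorem to the Lambert function. Khovanskii [11] developed a topological approach. The second kind comes from Hilbert's thirteenth problem [12] and allows arbitrary functions of few variables. Ostrowski [13] proved that $\sum_k x^k/k^y$ is not a composition of algebraic functions and analytic functions of one variable, because it satisfies no algebraic differential equation. Our junction times do satisfy such equations, so a different argument is needed. We are not aware of an earlier lower bound that excludes all smooth functions of a given number of variables for roots of $P(z,e^z)=0$.

Section II states the control problem and defines closed-form solutions. Section III derives the optimality conditions, the lower bound, and the result for $N$ vehicles. Section IV treats the driving scenarios of [1], and Section V concludes.

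## II. PROBLEM FORMULATION

### A. Vehicle Model, Constraints, and Assumptions

We consider one lane of a control zone of length $L$. Vehicle $0$ has a given trajectory, and vehicles $i=1,\dots,N$ follow it in this order, with
$$\dot p_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$
The acceleration and speed limits are
$$u_{\min}\le u_i\le u_{\max},\qquad v_{\min}\le v_i\le v_{\max}, \tag{2}$$
where $u_{\min}<0<u_{\max}$ and $0\le v_{\min}<v_{\max}$. The rear-end safety constraint is
$$p_{i-1}(t)-p_i(t)\ge\gamma+\rho\,v_i(t),\qquad t\in[t_i^0,t_i^f], \tag{3}$$
with standstill distance $\gamma\ge0$ and time gap $\rho>0$. The reaction constant of [1] is absorbed in $\gamma$ and $\rho$. Given $p_{i-1}$, vehicle $i$ solves
$$\min\ J_i=\frac12\int_{t_i^0}^{t_i^f}u_i^2\,dt\quad\text{subject to (1)–(3)},\quad p_i(t_i^0)=0,\quad v_i(t_i^0)=v_i^0,\quad p_i(t_i^f)=L. \tag{4}$$
After $t_i^f$ it keeps its exit speed.

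Problem (4) is strictly convex and has a unique solution when it is feasible. We say that *the limits are inactive* if the solution of the problem without (2) satisfies (2) strictly. We take $\rho$ as the unit of time, so that $\rho=1$.

### B. Closed-Form Solutions

Let $x=(x_1,\dots,x_n)$ denote the problem data, let $\partial_l=\partial/\partial x_l$, and fix a point $x^*$. The functions in the next definition are complex-valued and smooth ($C^\infty$) near $x^*$. A function is *flat* if its Taylor series at $x^*$ is zero.

**Definition 1.** A *formula of order $r$* at $x^*$ is a finite list of functions. Each entry $f$ is a constant, a coordinate $x_l$, or the result of one of the following operations.

- **(O1)** $f$ is a root of a polynomial whose coefficients are polynomials in earlier entries and are not all flat.
- **(O2)** $f$ is a partial derivative of an earlier entry.
- **(O3)** $f$ is a component of a vector $\psi$ with $\partial_l\psi=A_l\psi$ for $l=1,\dots,n$, where the elements of the matrices $A_l$ are earlier entries.
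- **(O4)** $f=F(w_1,\dots,w_r)$, where the $w_k$ are earlier entries. Here $F$ is any function holomorphic near $w(x^*)$ or, if the $w_k$ are real, any function smooth near $w(x^*)$.

The *order* of a function at $x^*$ is the least $r$ for which it is an entry of such a list.

Operation (O1) includes arithmetic, radicals, and roots of polynomials of any degree. Operation (O3) includes exponentials, logarithms, primitives, and hypergeometric functions of any number of variables with fixed parameters, away from their singularities. Operation (O4) admits every smooth special function of $r$ variables, named or not, with any finite depth of nesting.

The definition is local. A lower bound that holds throughout an open set therefore cannot be avoided by dividing that set into regions with different formulas. Some smoothness is necessary, since by Kolmogorov's theorem addition and continuous functions of one variable represent every continuous function on a cube [12].

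Our main quantity is the optimal entry acceleration $u_i^*(t_i^0)$, which is the optimal feedback law evaluated at the entry state. Any formula for the optimal control gives a formula for it.

## III. ANALYTICAL SOLUTION OF THE OPTIMAL CONTROL PROBLEM

### A. Optimality Conditions

Consider one vehicle on a horizon $[0,T]$, and drop its index. With $y=p+v$ and $g=p_{i-1}-\gamma$, constraint (3) reads $y\le g$. We represent the state and the multiplier by a single function $q$.

**Lemma 1.** *Let $q\in W^{4,\infty}(0,T)$ and $p=q-\dot q$, so that $y=q-\ddot q$ and $u=\ddot q-q^{(3)}$. Suppose that*
$$y\le g,\quad q^{(4)}\le0,\quad (g-y)\,q^{(4)}=0\ \text{ a.e.},\qquad u(T)\le0,\quad u(T)\,(g-y)(T)=0. \tag{5}$$
*Then $p$ is optimal for its own boundary values in the problem without (2). If the optimal cost is differentiable in the entry speed, its derivative is $-u(0)$.*

*Proof.* Let $p+e$ satisfy the safety constraint, with $e(0)=e(T)=0$. Then $e+\dot e\le0$ wherever $y=g$. Two integrations by parts give
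$$\int_0^Tu\ddot e\,dt=u(T)\dot e(T)-u(0)\dot e(0)+\int_0^Tq^{(4)}(e+\dot e)\,dt\ \ge\ -u(0)\dot e(0).$$
Hence $J(p+e)\ge J(p)-u(0)\dot e(0)$, which proves both claims. ∎

The control in Lemma 1 is continuous, as in [6]. We do not use the junction conditions of [1], which place a jump at the entry of the constrained arc.

Suppose now that the vehicle follows a cubic on $[0,s]$, and a solution $c$ of $c+\dot c=g$ on $[s,T]$. Assume that $g\in W^{2,\infty}$ and that $g$ is smooth near $s$. A cubic with $p(0)=p^0$ and $\dot p(0)=v^0$ can match $c,\dot c,\ddot c$ at $s$ if and only if
$$\Phi(s):=6c(s)-4s\dot c(s)+s^2\ddot c(s)-6p^0-2v^0s=0. \tag{6}$$
Its initial acceleration is
$$u^0=\frac{2(\dot c(s)-v^0)}{s}-\ddot c(s). \tag{7}$$

Let $q$ be the solution of $q-\dot q=p$ that is a cubic on $[0,s]$. Then $\ddot g-\ddot q$ equals $\ddot g-\ddot y$ before $s$, and equals $-q^{(4)}$ after $s$. If $j$ is the jerk of the first arc, then $v^0=\dot c(s)-s\ddot c(s)+js^2/2$, and so
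$$\Phi'(s)=s^2\big(c^{(3)}(s)-j\big)=s^2(\ddot g-\ddot q)(s). \tag{8}$$
The function $g-y$ and its derivative vanish at $s$. Therefore (5) holds, and $s$ is a simple root of (6), whenever
$$\ddot g-\ddot q>0\ \text{ on }[0,T]\qquad\text{and}\qquad u(T)<0. \tag{9}$$

### B. A Lower Bound for Equations with an Exponential

We replace each smooth function by its Taylor series at $x^*$. This respects sums, products and derivatives, and loses nothing for analytic functions. Let $\mathcal K$ be an algebraic closure of the field of fractions of $\mathbb C[[x-x^*]]$. The derivations $\partial_l$ extend uniquely to $\mathcal K$. A bar denotes algebraic closure in $\mathcal K$. If a subfield is stable under a derivation, so is its algebraic closure.

Call a subfield of $\mathcal K$ *admissible* if it contains $\mathbb C(x)$, is algebraically closed, and is stable under all $\partial_l$. For a derivation $D$ and a polynomial $P$, we write $P^D$ for the result of applying $D$ to the coefficients.

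We start with the classical fact that the exponential of a nonconstant algebraic function is not algebraic.

**Lemma 2.** *Let $k$ be a field of characteristic zero, let $\nu$ be transcendental over $k$, and let $\delta=d/d\nu$. If $\alpha$ and $\beta\ne0$ are algebraic over $k(\nu)$ and $\delta\beta=\beta\,\delta\alpha$, then $\delta\alpha=0$.*

*Proof.* Otherwise $\alpha$ has a pole at some place of the function field $k(\nu,\alpha,\beta)$. There $d\alpha$ has a pole of order at least two, while $d\beta/\beta$ has at most simple poles. ∎

The next lemma is the main step. It uses the Taylor morphism of Umemura [14] and the idea, which goes back to Painlevé, of solutions that depend algebraically on their initial values [15].

**Lemma 3.** *Let $K$ be admissible and $D\in\bigoplus_lK\partial_l$. Let $\psi$ be a finite vector over $\mathcal K$ with $D\psi=A\psi$, where $A$ is a matrix over $K$. If $z$ and $E\ne0$ lie in $M=\overline{K(\psi)}$ and $DE=E\,Dz$, then $Dz\in K$.*

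*Proof.* The field $M$ is stable under $D$. Define the ring homomorphism
$$\mathcal T:M\to M[[\zeta]],\qquad \mathcal T(f)=\sum_{m\ge0}\frac{D^mf}{m!}\,\zeta^m.$$
Let $\nu_1,\dots,\nu_d$ be a transcendence basis of $M$ over $K$. Comparing powers of $\zeta$ shows that these elements remain algebraically independent over $K((\zeta))$. Let $M'$ be the field of elements of $M((\zeta))$ that are algebraic over $K((\zeta))(\nu_1,\dots,\nu_d)$. It contains $M$ and $\mathcal T(K)$.

By induction, $D^m\psi=A^{[m]}\psi$ for matrices $A^{[m]}$ over $K$. Thus $\mathcal T(\psi)$ is a matrix over $K[[\zeta]]$ times $\psi$, and its components lie in $M'$. Since $M$ is algebraic over $K(\psi)$, it follows that $\mathcal T(M)\subset M'$. In particular, $M'$ contains
$$\alpha=\mathcal T(z)-z,\qquad \beta=\mathcal T(E)/E.$$
We have $\frac{d}{d\zeta}\mathcal T(f)=\mathcal T(Df)$, so $d\beta/d\zeta=\beta\,d\alpha/d\zeta$. The constant terms of $\alpha$ and $\beta$ are $0$ and $1$. Hence $\beta=\exp\alpha$ as a formal series.

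Let $\delta_i=\partial/\partial\nu_i$ act on $M((\zeta))$ coefficient by coefficient. It annihilates $K((\zeta))$, and $\delta_i\beta=\beta\,\delta_i\alpha$. Lemma 2, with $k=K((\zeta))(\nu_j:j\ne i)$, gives $\delta_i\alpha=0$. The coefficient of $\zeta$ in $\alpha$ is $Dz$, so $\delta_i(Dz)=0$ for every $i$. Therefore $Dz$ is algebraic over $K$, and it lies in $K$. ∎

**Theorem 1.** *Let $K_0$ be admissible. Let $z\notin K_0$ be analytic at $x^*$ and satisfy $P(z,e^z)=0$, where $P=\sum_jP_j(X)Y^j$ is irreducible over $K_0$. Let $f$ be a function such that $z$ is algebraic over $K_0(f)$. Suppose that $f$ has a formula of order $r$, in which functions with Taylor series in $K_0$ may be used freely.*

*Then there are an admissible field $K\supset K_0$ with $z\notin K$, and a subspace $\mathcal D\subset\bigoplus_lK\partial_l$ of codimension at most $r$, with the following property. For each $D\in\mathcal D$, the element $\theta=Dz$ lies in $K$, and there is $\lambda\in K$ with*
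$$P_j^D+\theta P_j'=(\lambda-j\theta)P_j\qquad\text{for all }j. \tag{10}$$
*Moreover, $D\xi=\theta$ for every root $\xi$ of $P_0$.*

*Proof.* We build admissible fields $K_0\subset K_1\subset\cdots$ such that $K_m$ contains the first $m$ entries. Operations (O1) and (O2) need no extension. For (O3) we adjoin the components of $\psi$. For (O4) we adjoin $F$ and all its partial derivatives, evaluated at $w$. In both cases we then take the algebraic closure. The result is stable under the $\partial_l$, by the linear system or by the chain rule.

The last field contains $f$, and hence $z$. Choose $m$ with $z\in K_m\setminus K_{m-1}$, and put $K=K_{m-1}$. Since $e^z$ is algebraic over $K_0(z)$, it also lies in $K_m$.

If step $m$ is (O3), let $\mathcal D$ be the whole space. If it is (O4), let
$$\mathcal D=\{D: Dw_1=\dots=Dw_r=0\}.$$
In the second case each $D\in\mathcal D$ annihilates all the adjoined elements, and $z$ and $e^z$ are algebraic over the field generated over $K$ by finitely many of them. In both cases Lemma 3 gives $\theta=Dz\in K$.

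Applying $D$ to $P(z,e^z)=0$ shows that $P^D+\theta(P_X+YP_Y)$ vanishes at $(z,e^z)$. The polynomial $P$ stays irreducible over $K$, and $z$ is transcendental over $K$. Hence $P$ divides this polynomial, and by degrees the quotient is some $\lambda\in K$. This is (10).

Finally, $P_0\ne0$ because $P$ is irreducible and $e^z\ne0$. Divide (10) for $j=0$ by $P_0$. At a root $\xi$ of multiplicity $k$, the left side has residue $k(\theta-D\xi)$, while the right side has no pole. ∎

We use Theorem 1 as follows: *if its conclusions force every $D\in\mathcal D$ to annihilate $d$ elements of $K_0$ with linearly independent gradients, then $r\ge d$.*

**Remark 1.** For Kepler's equation $\varphi-x_1\sin\varphi=x_2$, take $z=\mathrm i\varphi$, $K_0=\overline{\mathbb C(x)}$ and $P=x_1Y^2-2(X-\mathrm ix_2)Y-x_1$. Lemma 2 gives $z\notin K_0$. The cases $j=0,2$ of (10) give $\theta=0$ and $Dx_1=\lambda x_1$. The case $j=1$ then gives $\lambda=0$ and $Dx_2=0$. Thus the solution of Kepler's equation has order $2$.

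### C. The Safety Constraint Remains Active Until the Exit

We apply Theorem 1 to the junction equation (6).

**Lemma 4.** *Let $c(t)=Q(t)e^{-t}$ with $Q(X)=\sum_{k<N}Q_kX^k$. Suppose that $Q_0,\dots,Q_{N-1},p^0,v^0$ are real analytic functions of order $0$ with independent gradients at $x^*$. Suppose also that the $Q_k$, $p^0$ and $v^0-x_1$ do not depend on $x_1$. Let $s(x)>0$ be an analytic branch of simple roots of (6).*

*Then $s$ and the function $u^0$ in (7) have order exactly $N+1$. The lower bound persists if all smooth functions of $x_2,\dots,x_n$ may be used freely.*

*Proof.* Equation (6) reads
$$B(s)e^s=R(s),\qquad B(X)=6p^0+2v^0X,\qquad R=\mathcal LQ, \tag{11}$$
where $\mathcal L$ is the injective linear map
$$\mathcal LX^k=(k-2)(k-3)X^k+(4-2k)X^{k+1}+X^{k+2}.$$
Equation (11) is linear and homogeneous in the $N+2$ quantities $Q_k,p^0,v^0$. By the implicit function theorem, $s$ is an analytic function of $N+1$ of their ratios. This gives the upper bound.

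For the lower bound, let $\mathcal F$ be the field of fractions of the power series in $x_2,\dots,x_n$, and let $K_0=\overline{\mathcal F(x_1)}$. The $N+2$ quantities are algebraically independent over $\mathbb C$. Hence $B$ and $R$ are coprime, and $P=B(X)Y-R(X)$ is irreducible.

We have $\partial_1s=2s/\Phi'(s)\ne0$. If $s$ were in $K_0$, then so would be $e^s$, contrary to Lemma 2. Next, substituting $e^{-s}=B(s)/R(s)$ in (7) makes $u^0$ a rational function of $s$ over $K_0$. Its residue at $s=0$ is
$$2\big((Q_1-Q_0)p^0/Q_0-v^0\big)\ne0,$$
where $Q_k=0$ for $k\ge N$. So this rational function is nonconstant, and $s$ is algebraic over $K_0(u^0)$. Theorem 1 therefore applies with $z=s$, and with $f=s$ or $f=u^0$.

For $D\in\mathcal D$, equation (10) gives
$$\mathcal L(Q^D)+\theta R'=\lambda\,\mathcal LQ,\qquad B^D+\theta B'=(\lambda-\theta)B.$$
The linear functional $\sum_kr_kX^k\mapsto r_1-4r_2+6r_3$ vanishes on the image of $\mathcal L$. Indeed, $\mathcal L1=6+4X+X^2$, $\mathcal LX=2X+2X^2+X^3$, and $X^4$ divides $\mathcal LX^k$ for $k\ge2$. Its value on $R'$ is
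$$2Q_0-8Q_1+24(Q_2-2Q_3+2Q_4)\ne0.$$
Hence $\theta=0$, and then $Q^D=\lambda Q$ and $B^D=\lambda B$. So $D$ annihilates the $N+1$ ratios $Q_k/v^0$ and $p^0/v^0$, whose gradients are independent. Thus $r\ge N+1$. ∎

It remains to show that optimal vehicles produce polynomials $Q$ of every degree, with independent coefficients.

**Theorem 2.** *Let $N\ge1$, $v_{\min}<V<v_{\max}$, and $L>(N-1)(\gamma+\rho V)$. Let the leader move as $p_0(t)=Vt$. There is a nonempty open set of data $x=(t_i^0,v_i^0,t_i^f)_{i=1}^N$ on which the following hold.*

1. *All $N$ problems are feasible and the limits are inactive. Each vehicle follows one unconstrained arc and then one safety-constrained arc.*
2. *At every point of the set, the junction time, the optimal entry acceleration and the optimal cost of vehicle $N$ are analytic and have order exactly $N+1$.*
3. *The lower bound persists if every smooth function of the data that does not depend on $v_N^0$ may be used freely.*

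*Proof.* Put $h=1+\gamma/V$, $T_*=L/V$, and $\tilde p_i=p_i-V(t-ih)$. This substitution leaves the costs unchanged, gives $\tilde p_0=0$, and turns (3) into
$$\tilde p_i+\dot{\tilde p}_i\le\tilde p_{i-1}.$$

*Step 1: one datum.* Choose $0<s_*<T_*-(N-1)h$. Put $\tau_i=ih+s_*$ and $\varepsilon_i=\varepsilon^{N+1-i}$, with $\varepsilon>0$ small. We construct the trajectories on $I=[0,Nh+T_*+1]$ by induction, and then read off the data.

For $t\ge\tau_i$, let $q_i$ solve
$$q_i-\ddot q_i=\tilde p_{i-1},\qquad q_i(\tau_i)=-\varepsilon_i,\qquad \dot q_i(\tau_i)=\varepsilon_i.$$
For $t\le\tau_i$, continue $q_i$ by its cubic Taylor polynomial. Put $\tilde p_i=q_i-\dot q_i$. Let $t_i^0$ and $t_i^f$ be the times at which $p_i$ equals $0$ and $L$, and let $v_i^0=\dot p_i(t_i^0)$. After $t_i^f$, replace $p_i$ by its continuation at constant speed.

Let $q_*(t)=-e^{-t}$ for $t\ge0$, continued for $t\le0$ by its cubic Taylor polynomial. Suppose that $\tilde p_{i-1}=O(\varepsilon_{i-1})$ in $W^{2,\infty}(I)$. Then $q_i/\varepsilon_i\to q_*(\cdot-\tau_i)$ in $C^3(I)$ as $\varepsilon\to0$. Hence the times are well defined, with $t_i^0\to ih$ and $t_i^f\to ih+T_*$. Also $\tilde p_i=O(\varepsilon_i)$ in $W^{2,\infty}(I)$, which continues the induction.

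Now $\ddot q_*<0$ everywhere, and $\ddot q_*-q_*^{(3)}<0$ for $t\ge0$. For small $\varepsilon$, the limits (2) therefore hold strictly, and
$$\sup_I|\ddot{\tilde p}_{i-1}|<\min_{[t_i^0,t_i^f]}(-\ddot q_i),\qquad u_i(t_i^f)<0, \tag{12}$$
$$t_1^0<\dots<t_N^0,\qquad t_i^0<\tau_i,\qquad \tau_1<\dots<\tau_N<t_1^f<\dots<t_N^f. \tag{13}$$
Inequalities (12) imply (9), so every trajectory is optimal.

*Step 2: nearby data.* Put $c_0=0$. Given nearby data, let $c_i$ solve
$$c_i+\dot c_i=c_{i-1}\ \text{ for }t\le t_i^f,\qquad c_i(t_i^f)=L-V(t_i^f-ih),$$
and continue it along its tangent after $t_i^f$. For $t\le t_1^f$,
$$c_i(t)=e^{-t}\sum_{j=1}^i\kappa_j\frac{t^{i-j}}{(i-j)!},\qquad \kappa_i=e^{t_i^f}c_i(t_i^f)-\int_0^{t_i^f}e^tc_{i-1}(t)\,dt. \tag{14}$$
Integrating between consecutive exit times shows that $\kappa_i$ is a polynomial in $t_j^f$ and $e^{\pm t_j^f}$, $j\le i$. It therefore has order $0$.

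At the datum of Step 1, $\tilde p_i=c_i$ for $t\ge\tau_i$. Also $\tau_i-t_i^0$ is a simple root of (6), with time measured from $t_i^0$. This root continues analytically to nearby data. Define $\tilde p_i$ as the matching cubic before the new $\tau_i$, and as $c_i$ afterwards. Define $q_i$ as in Section III-A.

The quantities in (12) and (13) vary continuously with the data, so these inequalities and the strict limits persist. Since $\tau_{i-1}<\tau_i$, the arc $c_i$ lies on the safety constraint. By (9) the trajectories are optimal, which proves claim 1.

*Step 3: independence.* Differentiating (14) gives
$$\partial\kappa_i/\partial t_i^f=-e^{t_i^f}v_i(t_i^f)\ne0.$$
The Jacobian of $(\kappa_1,\dots,\kappa_N)$ with respect to the exit times is thus triangular and nonsingular.

For vehicle $N$, write $c_N(t_N^0+t)=Q(t)e^{-t}$ on the range where (14) holds. For fixed $t_N^0$, the $N$ coefficients of $Q$ are an invertible linear function of $(\kappa_1,\dots,\kappa_N)$. Moreover,
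$$p^0=V(Nh-t_N^0),\qquad v^0=v_N^0-V.$$
The hypotheses of Lemma 4 hold with $x_1=v_N^0$. This proves claims 2 and 3 for the junction time and the entry acceleration.

The cost is an elementary function of the data and $\tau_N$, so its order is at most $N+1$. By Lemma 1, its derivative with respect to $v_N^0$ is $-u_N^*(t_N^0)$. By (O2), it obeys the same lower bound. ∎

**Corollary 1.** *For any finite set of smooth special functions there are $N$ and $L$ such that, on a nonempty open set of data, the optimal control of vehicle $N$ cannot be written locally with these functions and (O1)–(O3).*

*Proof.* Take $N$ at least as large as the number of variables of each function in the set, and apply Theorem 2. ∎

**Remark 2.** The obstruction comes from the speed dependence of the safe distance. Let $\rho=0$ and omit (2). Suppose that a vehicle touches the constraint at two interior times within one cubic piece of its predecessor. It then follows that piece in between, since the cubic is the minimum-energy connection of the two states. Away from the constraint its trajectory is cubic as well. By induction, all trajectories are piecewise cubic, with a number of pieces bounded in terms of $N$. By the Tarski–Seidenberg theorem the solution is semialgebraic in the data, so it has order $0$ almost everywhere, for every $N$.

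## IV. RESULTS FOR THE DRIVING SCENARIOS

The scenarios simulated in [1] involve one following vehicle and a leader with constant speed, or with linearly increasing or decreasing acceleration. In all of them $g$ is a polynomial of degree at most three. We take as data the entry speed, the horizon $T$, and the coefficients of $g$. We consider two families: all $g$ of degree at most three, and all $g$ of degree at most one.

**Theorem 3.** *In either family, consider the feasible data for which (3) is strict at entry and the limits are inactive. For almost every such datum, the solution falls into one of the four cases below. The optimal entry acceleration, the optimal cost, and each junction time are analytic there and have exactly the order shown.*

| Case | Arcs | Terminal condition | Constant-speed leader | Affine leader acceleration |
|---|---|---|---|---|
| 1 | unconstrained | $u(T)=0$ or (3) tight | 0 | 0 |
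| 2 | unconstrained, constrained | (3) tight | 2 | 2 |
| 3 | unconstrained, constrained, unconstrained | (3) tight | 3 | 3 |
| 4 | unconstrained, constrained, unconstrained | $u(T)=0$ | 3 | 4 |

The first two scenarios of [1] report three arcs. The proof occupies Sections IV-A to IV-C.

### A. The Possible Arc Sequences

Omit (2). The gap $g-y$ can be any nonnegative $H^1$ function with a prescribed positive initial value and a prescribed value of $\int_0^Te^t(g-y)\,dt$. By feasibility the latter value is positive, so a strictly positive gap is possible. Slater's condition then gives $\ell\in\mathbb R$ and a measure $\mu\ge0$, supported where $y=g$, such that
$$u(t)=\ell(T-t)-\int_{(t,T]}(t'-t+1)\,d\mu(t'),\qquad t<T.$$
An interior atom of $\mu$ would make $\dot y=v+u$ jump upward at a maximum of $y-g$. So there is none, and $y\in C^1$.

Away from the contact set, $g-y$ is a cubic. A cubic with two double zeros vanishes, so the contact set in $(0,T)$ is empty, a point, or an interval. If it is empty or a point, $p$ is a single cubic. Furthermore $u(T^-)=-\mu(\{T\})$. The four cases are therefore exhaustive.

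The function
$$q=y+\ell(T-t-1)-\int_{(t,T]}(t'-t)\,d\mu(t')$$
satisfies $q-\dot q=p$ and $q^{(4)}=-\mu$ on $(0,T)$. It is $C^3$ and piecewise smooth. Thus (5) is necessary as well as sufficient.

Let $\pi$ be the polynomial with $\pi+\dot\pi=g$. Subtract $\pi$ from $p$, and the corresponding polynomial from $q$, keeping the same notation. The constraint becomes $y\le0$. The terminal conditions become
$$u(T)\le u^f,\qquad y(T)\le0,\qquad y(T)\big(u(T)-u^f\big)=0, \tag{15}$$
where $u^f=-\ddot\pi(T)$. Write $p^0,v^0,p^f$ for the new boundary values. The map from the data to the *reduced data* $(p^0,v^0,p^f,u^f,T)$ is a polynomial submersion. For constant-speed leaders $u^f=0$, and this coordinate is omitted throughout.

In Cases 2–4, let the three arcs have durations $s$, $\Delta$ and $\sigma$, with $\sigma=0$ in Case 2. On the constrained arc $\ddot q=q$, so $a=q+\dot q$ and $b=q-\dot q$ satisfy $\dot a=a$ and $\dot b=-b$. With subscripts $1$ and $2$ for the two ends of this arc,
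$$a_2=a_1E,\qquad b_1=b_2E,\qquad E=e^\Delta,\qquad \Delta=T-s-\sigma. \tag{16}$$
On the unconstrained arc adjacent to end $k$, at signed time $t$ from the junction,
$$p=b_k\Big(1-t+\frac{t^2}2\Big)+(a_k-b_k)\frac{t^3}{12},\qquad y=\frac{t^2}{12}\big(3(a_k+b_k)+(a_k-b_k)t\big). \tag{17}$$
A solution of $\ddot q=q$ that is nonpositive at both ends of an interval is nonpositive between them. Given $y(0)<0$, conditions (5) are therefore equivalent to (15) together with
$$a_1+b_1\le0,\qquad a_2+b_2\le0.$$

Parametrize Case 2 by $(s,\Delta,a_2,b_2,u^f)$. Parametrize Cases 3 and 4 by $(s,\Delta,\sigma,b_2,u^f)$, the terminal equality determining $a_2$. In each case the reduced data are an analytic function of equally many parameters. None of the three remaining inequalities is identically an equality, so the parameters at which one of them is tight form a null set, whose image is null. The critical values are null by Sard's theorem. At every other datum, the inverse function theorem and Lemma 1 show that the case is locally constant and that the parameters are analytic.

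Each of Cases 2–4 does occur. Take $u^f=0$, a small $b_2<0$, and any $s,\Delta>0$, with $a_2=0$ in Case 2, $\sigma=1$ in Case 3, and $\sigma=2$ in Case 4. All remaining inequalities are then strict, and the limits are inactive if $v_{\min}<L/T<v_{\max}$. Near these points the parametrization is injective, by uniqueness of the optimum, so its image is open.

### B. Cases 1 and 2: At Most Two Arcs

In Case 1, the cubic is determined rationally by one of two terminal equalities. Each of the two cubics satisfies (5) on a semialgebraic set of data, whose boundary is null. The order is $0$ almost everywhere.

In Case 2, the constrained arc is $c(t)=p^fe^{T-t}$. By (8), $\Phi'(s)=-s^2(a_1+b_1)/2>0$. Lemma 4, with $N=1$, $Q_0=p^fe^T$ and $x_1$ the entry speed, gives order $2$. Here and below, the cost has the same order as the entry acceleration, by the argument that ends the proof of Theorem 2.

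### C. Cases 3 and 4: Three Arcs

The durations are invariant under positive scaling of $(p^0,v^0,p^f,u^f)$, and in Case 3 they are locally independent of $u^f$. This gives the upper bounds in the table.

For the lower bounds, the boundary conditions and (17) give
$$b_1=\frac{6p^0+2v^0s}{s^2+4s+6},\qquad a_1=\frac{(s+2)^2b_1+4v^0}{s^2},$$
and
$$\text{Case 3:}\quad b_2=\frac{2p^f(\sigma+3)}{\sigma^2-4\sigma+6},\qquad a_2=\frac{2p^f(\sigma-3)}{\sigma^2-4\sigma+6},$$
$$\text{Case 4:}\quad b_2=\frac{6p^f-u^f\sigma^2}{2(\sigma^2-3\sigma+3)},\qquad a_2=\frac{6p^f(\sigma-2)-u^f\big((\sigma-2)^3-4\big)}{2\sigma(\sigma^2-3\sigma+3)}.$$
Write $a_kb_k=n_k/d_k$ in lowest terms, with $d_1\in\mathbb C[s]$ and $d_2\in\mathbb C[\sigma]$. By (16), $a_1b_1=a_2b_2$, so $(s,\sigma)$ lies on the curve
$$\Gamma:\qquad \Pi(s,\sigma)=n_1(s)d_2(\sigma)-n_2(\sigma)d_1(s)=0.$$

*1) The curve is absolutely irreducible.* Over $\mathbb C(s,\sigma)$, the polynomial $\Pi$ is a quadratic form in the reduced data. Its rank is at least three, because $n_1$ is a product of two independent linear forms in $(p^0,v^0)$, and $n_2$ is a nonzero form in other variables. So it is irreducible over that field. A factor in $\mathbb C[s,\sigma]$ would divide both $n_1d_2$ and $n_2d_1$, which is impossible for fractions in lowest terms. By Gauss's lemma, $\Gamma$ is irreducible over the field generated by the reduced data.

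Put $s_0=-3p^0/v^0$. The curve has a smooth point that is rational over this field: $(s_0,3)$ in Case 3, and $(0,0)$ in Case 4. At both points $\Pi_\sigma\ne0$. All geometric components are conjugate and so pass through this smooth point. Hence there is only one.

*2) Theorem 1 applies.* Take $K_0=\overline{\mathbb C(x)}$. The function $\Delta$ is nonconstant, since it is one of the local parameters. By Lemma 2, $\Delta$ and $E=b_1/b_2$ do not both lie in $K_0$. So $(s,\sigma)$ is a generic point of $\Gamma$ over $K_0$.

The curve is not a line, so $s$, $\sigma$ and $\Delta$ are nonconstant on it. The entry acceleration
$$\ddot\pi(0)+b_1-\tfrac12(a_1-b_1)s$$
is also nonconstant, since it has a pole at $s=0$. Thus $\Delta\notin K_0$, and $\Delta$ is algebraic over the field generated over $K_0$ by any one of these quantities.

Apply Theorem 1 with $z=\Delta$ and with $P$ the irreducible relation between $\Delta$ and $E$. Since $\Delta\notin K$, the point $(s,\sigma)$ is generic over $K$ too. Fix $D\in\mathcal D$ and put $\theta=D\Delta$.

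*3) The zeros of $E$.* At a point of $\Gamma$ where $E=0$, the value of $T-s-\sigma$ is a root of $P_0$, so $D$ maps it to $\theta$. Let $\sigma_\infty\in\mathbb C$ be a pole of $b_2$. Then $(0,\sigma_\infty)$ is such a point, and hence
$$DT=\theta.$$
For each finite zero $\sigma_k$ of $a_2$, the point $(s_0,\sigma_k)$ is another, because $b_1(s_0)=0$ and $b_2(\sigma_k)\ne0$. Hence $D(s_0+\sigma_k)=0$.

The sum of the $\sigma_k$ is a number: it is $3$ in Case 3, and $2$ or $6$ in Case 4, according to the family. Therefore $Ds_0=0$, and then $D\sigma_k=0$. This gives $D(v^0/p^0)=0$ and, in Case 4, $D(u^f/p^f)=0$.

*4) The remaining parameters.* From $D\Delta=DT$ we get $D\sigma=-Ds$. Put $\chi=Dp^f/p^f-Dp^0/p^0\in K$ and
$$\mathcal A=\frac{a_1'(s)}{a_1(s)}+\frac{a_2'(\sigma)}{a_2(\sigma)},\qquad \mathcal B=\frac{b_1'(s)}{b_1(s)}+\frac{b_2'(\sigma)}{b_2(\sigma)}.$$
By step 3, $D$ annihilates the coefficients of $a_1/p^0$, $b_1/p^0$, $a_2/p^f$ and $b_2/p^f$. Logarithmic differentiation of $E=a_2/a_1=b_1/b_2$ then yields
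$$\mathcal A\,Ds=\chi-\theta,\qquad \mathcal B\,Ds=\chi+\theta. \tag{18}$$

At $s=0$, the function $a_1$ has a double pole and $b_1$ is finite and nonzero. At $\sigma_\infty$, both $a_2$ and $b_2$ have simple poles. So $(0,\sigma_\infty)$ is a node of $\Gamma$, and on its two branches $(\sigma-\sigma_\infty)/s$ takes opposite values $\pm\omega\ne0$. On these branches $\mathcal A/\mathcal B$ takes the different values $1\pm2\omega$. Hence $\mathcal A/\mathcal B\notin K$.

By (18), $Ds=0$, and so $\chi=\theta=0$. Thus $D$ annihilates $T$, $v^0/p^0$, $p^f/p^0$ and, in Case 4, $u^f/p^f$. This gives $r\ge3$, and $r\ge4$ in Case 4 when $u^f$ is a variable. Theorem 3 is proved. ∎

### D. Generalized Lambert Functions

The root of (11) is a generalized Lambert function in the sense of Mező and Baricz [16]. One might therefore admit this whole infinite family, with no bound on the number of variables:

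- **(O5)** $f$ satisfies $B_1(f)e^f=B_0(f)$, where the coefficients of the polynomials $B_0,B_1$ are earlier entries and are not all flat.

This does not help with three arcs. The proof uses invariant differentials in the manner of Ax [17].

**Proposition 1.** *The lower bounds in Cases 3 and 4 of Theorem 3 remain valid if (O5) is allowed.*

*Proof.* Consider a step (O5) over an admissible field $K$. If $f\in K$, no extension is needed. Otherwise $e^f=G(f)$ with $G\in K(X)$. Since $G'/G\ne1$, differentiating this relation shows that $\overline{K(f)}$ is admissible. It suffices to show that $\Delta$ cannot first appear at such a step, because the proof of Theorem 1 then applies unchanged.

Suppose that it does. Let $\delta=d/df$ on $\overline{K(f)}$, and put
$$\phi_z=\delta(e^z)/e^z-\delta z\qquad\text{for }z=f\text{ and }z=\Delta.$$
Both are nonzero by Lemma 2. The commutator $[\partial_l,\delta]$ annihilates $K$, so it equals $\eta_l\delta$ for some $\eta_l$. Using $\partial_le^z=e^z\partial_lz$, we obtain $\partial_l\phi_z=\eta_l\phi_z$. Hence $\phi_\Delta=C\phi_f$ for a number $C\ne0$, that is,
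$$\frac{dE}{E}-C\,\frac{dG(f)}{G(f)}=d(\Delta-Cf).$$
The left side has at most simple poles, so $\Delta-Cf\in K$ and both sides vanish. Thus $dE/E$ is the pullback of a differential on the $\Delta$-line. Comparing residues, $E$ vanishes at all poles of $\Delta$ on the smooth completion of $\Gamma$, or at none.

As $s\to\infty$, both $a_1$ and $b_1$ are asymptotic to $2v^0/s$. Also $E^2=(b_1/a_1)(a_2/b_2)$. Above $(\infty,\sigma_k)$, therefore, $\Delta$ has a pole and $E=0$. If $b_2$ has a finite zero $\sigma'$, then above $(\infty,\sigma')$ both $\Delta$ and $E$ have poles. The only other possibility is Case 4 with $u^f=0$. Then, above $(\infty,\infty)$, the pole of $s$ has twice the order of that of $\sigma$, so $\Delta$ has a pole while $E^2=1$. In each case we reach a contradiction. ∎

## V. CONCLUDING REMARKS AND DISCUSSION

In this paper, we proved that the closed-form solution available under speed and acceleration limits does not extend to a speed-dependent rear-end constraint. For a single follower with inactive limits, behind a leader with affine acceleration, a constrained arc almost always rules out every formula whose special functions have one variable. In a sufficiently long control zone, there are open sets of data on which the $N$th follower requires a special function of $N+1$ variables.

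These results concern exact finite formulas in the sense of Definition 1. They do not exclude infinite series or parameter-dependent contour integrals, and they do not imply that the junction equations are hard to solve numerically. They show that a controller for (4) must use such a representation, iterate, or approximate. The alternative is to change the constraint, as in Remark 2.

We have not determined the order when the limits (2) and the safety constraint are active together, nor the largest order that a string of $N$ vehicles can attain. Future research should also examine whether the growth of the order has a quantitative counterpart for approximate solutions.
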